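# MINIBATCH NOISE AND RANK COLLAPSE IN DYNAMICAL LOW-RANK TRAINING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical low-rank training (DLRT) is designed to be insensitive to small singular values. Its convergence theory for stochastic gradients has so far assumed frozen bases or summable truncation errors, and it does not exclude collapse onto a nonstationary matrix of lower rank. We prove a descent inequality that needs neither assumption and excludes such a collapse. It holds for the augmented basis-update and Galerkin method, for all layers trained simultaneously, and from every initialization. The only source of randomness is the minibatch, whose distribution may have finite support, provided that its variance is bounded below in low-rank directions. As a consequence, DLRT approaches Bouligand stationarity at the rate of unconstrained stochastic gradient descent. We also prove that the constant cannot be polynomial in the problem data: on a convex problem with $n\times n$ weights, minibatch noise holds the method near a nonstationary point for $\exp(cn^{1/8})$ steps, however small the learning rate.

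**Key words.** Dynamical Low-Rank Training, Stochastic Gradient Descent, Bouligand Stationarity, Determinantal Varieties, Fluid Limits

**MSC codes.** 65K10, 65L20, 68T07, 90C15, 90C26

## 1. Introduction

Dynamical low-rank training [22] applies the dynamical low-rank approximation of [15] to the weights of a neural network. The manifold of rank-$r$ matrices has curvature of order $1/\sigma_r$, where $\sigma_r$ is the smallest retained singular value. The attraction of the basis-update and Galerkin (BUG) integrator [5] is that, with exact gradients, this curvature does not slow down descent.

Hnatiuk, Kusch, Kusch, Gauger, and Walther [13] asked whether this remains true for minibatch gradients. They obtained convergence for one layer, assuming that the bases eventually stop moving, and left that assumption and the treatment of whole networks as open questions. The later convergence theorems in [16, 21] assume summable truncation errors instead. The recent error bound in [26] still contains the normal component of the gradient and the ratio of truncation tolerance to learning rate.

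There is a second difficulty. The projected gradient can tend to zero while the iterates approach a matrix of lower rank that is not stationary. Levin, Kileel, and Boumal [17] call this an *apocalypse*. The known remedies are deterministic and use second derivatives [17], rank reduction with comparisons of function values [18], or a truncated SVD of the full gradient step [19]. Hou, Li, and Zhang [14] showed that random initialization avoids certain such points of rank $r-1$ in a positive semidefinite least squares problem.

General results on projected stochastic methods give Clarke criticality [10], which permits these points, or saddle avoidance under an active manifold hypothesis [9]. For direct training of the factors, [24] reaches a factor gradient of norm $\epsilon$ with $O(\epsilon^{-8})$ samples, or $O(\epsilon^{-6})$ with variance reduction, under weaker moment assumptions than ours. That criterion also permits nonstationary points of lower rank.

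This work treats both difficulties at once. Let $\mathcal L$ be the loss, $F=-\nabla\mathcal L$, and $P(Y)$ the tangent projection. Let $\bar Y$ be drawn uniformly from $K$ iterates with learning rate $K^{-1/2}$. Under a nondegeneracy condition on the minibatch variance, our results are the following.

1. *Robust convergence.* For the whole network, $\mathbb E\|P(\bar Y)F(\bar Y)\|^2\le C_1K^{-1/2}$. The bases move and are truncated in every step, and $C_1$ does not depend on any singular value.
2. *No spurious rank collapse.* With probability at least $1-C_1/M$, the **full** gradient of every layer $l$ satisfies
$$\|F^l(\bar Y)\|\le M\sigma_{r_l}(\bar Y^l)+\sqrt M\,K^{-1/4}.$$
Thus a layer that leaves part of its rank budget unused is nearly stationary among matrices of all ranks.
3. *Exponentially long traps.* Even for a convex loss whose parameters are polynomial in the dimension $n$, the escape from a rank-deficient point can take $\exp(cn^{1/8})$ steps.

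Escape from smooth saddles through noise is classical [20] and has been studied for minibatch noise in [8]. That mechanism covers one case of our proof. The main case is the one in which the noise is as large as the smallest singular values, so that no linearization is available.

Section 2 fixes the setting. Section 3 gives estimates that are uniform in the singular values, and Section 4 studies a limiting flow. The descent inequality is proved in Section 5 and the lower bound in Section 6. Section 7 concludes.

## 2. Recap: Dynamical Low-Rank Training

We use the Frobenius norm and scalar product, and $\|\cdot\|_2$ for operator norms. A network is a tuple $Y=(Y^1,\dots,Y^N)$ with $Y^l\in\mathbb R^{m_l\times n_l}$ and rank budgets $1\le r_l<\min\{m_l,n_l\}$. We drop the index $l$ when one layer is being discussed.

A *state* consists of a factorization $Y=USV^\top$ of every layer, where $U$ and $V$ have $r$ orthonormal columns. The matrix $S$ may be singular. We denote the state by $Y$ as well and set, layer by layer,
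$$P_U=UU^\top,\qquad P(Y)A=P_UA+AP_V-P_UAP_V.$$

The manifold of matrices of rank $q$ is $\mathcal M_q$. A matrix $A$ is *normal* to a matrix $X$ if $X^\top A=0$ and $AX^\top=0$.

### 2.1. The Algorithm

Let $\xi_0,\xi_1,\dots$ be i.i.d. minibatches, and let $f(Y,\xi)$ be the negative minibatch gradient. We study the method of [13, Section 5.2] with truncation to the rank budget. Truncation by a tolerance is discussed in Remark 5.9.

**Algorithm 2.1** (Stochastic augmented BUG method). Given a state $Y_0$ and $h>0$, set $f_k=f(Y_k,\xi_k)$ and update all layers simultaneously.

- **K- and L-steps:** Find orthonormal bases $U^*$ and $V^*$ whose ranges contain those of $[U_k\mid f_kV_k]$ and $[V_k\mid f_k^\top U_k]$.
- **S-step:** Set $Y^*_{k+1}=Y_k+hP_{U^*}f_kP_{V^*}$.
- **Truncation step:** Form $Y_{k+1}$ from $r$ leading singular triples of $Y^*_{k+1}$.

All choices are made by a fixed Borel rule. Since $Y_k$ competes in the truncation,
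$$\|Y^*_{k+1}-Y_{k+1}\|\le h\|f_k\|,\qquad \|Y_{k+1}-Y_k\|\le 2h\|f_k\|.\tag{2.1}$$
Moreover, $Y_{k+1}$ is a nearest point to $Y_k+hf_k$ among the matrices of rank at most $r$ in the space $\mathcal G_k=\{A:A=P_{U^*}AP_{V^*}\}$. We call this the *Galerkin property*.

### 2.2. Assumptions

**Assumption 2.2.** *The loss is nonnegative and differentiable, and $\mathbb E f(Y,\xi)=F(Y)$. For every $\xi$, the map $f(\cdot,\xi)$ is bounded by $B$ and Lipschitz continuous with constant $L$.*

This is the regularity used in [13], and it holds throughout. We do not assume that gradients are nearly tangential. Fix also $\mu>0$.

**Definition 2.3.** *A state $Y$ is nondegenerate if, in every layer,*
$$\mathbb E\langle f^l(Y,\xi)-F^l(Y),\Theta\rangle^2\ge\mu\|\Theta\|^2\qquad\text{whenever }\operatorname{rank}\Theta\le2r_l.\tag{2.2}$$

Neither a density nor an invertible covariance is required. For example, the sample gradients of a fully connected layer have rank one. A generic family of $d>2r(m+n)$ rank-one matrices satisfies (2.2) for some $\mu>0$. Indeed, zero variance in a given direction imposes $d-1$ independent equations, and the set of directions has smaller dimension.

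The condition can also be enforced at all states by adding $\pm\epsilon$, with a random sign, to one uniformly chosen entry of each $f^l$. Some condition of this kind is needed: without noise, the method can remain at $Y_0=0$ whenever $P(Y_0)F(0)=0$.

The letter $C$ denotes constants that depend only on the layer sizes, the rank budgets, $B$, $L$, and $\mu$, unless further dependence is indicated.

### 2.3. Optimality under a Rank Bound

A point is *Bouligand stationary* if the tangent cone of the feasible set contains no descent direction. By [17, Section 2.1], this means that every layer satisfies
$$F^l(Y)=0,\qquad\text{or}\qquad\operatorname{rank}Y^l=r_l\ \text{ and }\ P(Y^l)F^l(Y)=0.$$

Put $\gamma_l=\|F^l(Y)\|$ and define
$$\kappa_l=\frac{\gamma_l^2}{\gamma_l\,\sigma_{r_l}(Y^l)+h},\qquad
\omega_l^2=\|P(Y^l)F^l(Y)\|^2+h\kappa_l,\qquad
\omega(Y)^2=\sum_l\omega_l^2.\tag{2.3}$$
The number $\kappa_l$ is a regularized product of the gradient norm and the curvature. For a rank-deficient layer, $h\kappa_l=\gamma_l^2$. Hence $\omega$ measures both stationarity conditions. We always have $\omega^2\le2B^2$.

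## 3. Robustness of the Increments

Let $Z$ have rank $s$ and put $\Lambda=\sigma_s(Z)$, with $\Lambda=\infty$ if $s=0$. Choose orthonormal coordinates in which $Z=\operatorname{diag}(Z_{11},0)$. For a matrix $W$, write $W_\perp=\operatorname{diag}(0,W_{22})$ and $W_\parallel=W-W_\perp$. If $\|\Delta\|\le\Lambda/2$, then $Z+\Delta$ has rank $s$ exactly when
$$\Delta_{22}=\Delta_{21}(Z_{11}+\Delta_{11})^{-1}\Delta_{12}.\tag{3.1}$$
In that case, $\|\Delta_\perp\|\le\|\Delta_\parallel\|^2/\Lambda$.

**Lemma 3.1.** *Let $\|W\|\le\Lambda/4$, and let $E$ be the difference between $Z+W$ and its best rank-$s$ approximation. Then*
$$\|E\|^2\ge\|W_\perp\|^2-4\|W_\perp\|\,\|W_\parallel\|^2/\Lambda.$$
*Furthermore, $E-W_\perp\to0$ as $\Lambda\to\infty$, uniformly for bounded $W$.*

*Proof.* The best approximation is $Z+\Delta$ with $\|\Delta\|\le2\|W\|$. By (3.1) and $\|\Delta_\parallel\|^2\le2\|W_\parallel\|^2+2\|W_\parallel-\Delta_\parallel\|^2$,
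$$\|E\|^2\ge\Big(1-\frac{4\|W_\perp\|}{\Lambda}\Big)\|W_\parallel-\Delta_\parallel\|^2+\|W_\perp\|^2-\frac{4\|W_\perp\|\,\|W_\parallel\|^2}{\Lambda}.$$
This gives the first claim. The competitor with $\Delta_\parallel=W_\parallel$ shows that $\|E\|^2\le\|W_\perp\|^2+o(1)$. Thus the minimizer satisfies $\Delta_\parallel-W_\parallel\to0$ and $\Delta_\perp\to0$. ∎

The next lemma uses a smooth function of the iterate that is unaffected by truncation. The related idea of comparing iterates with nearby strata appears in [6, 9].

**Lemma 3.2.** *For each layer and each $\delta>0$, there are linear maps $\mathcal N_\delta(Y)$, continuous in $Y$, such that $I-\mathcal N_\delta(Y)=(I-\mathcal N_\delta(Y))P(Y)$ and*
$$\|\mathcal N_\delta(Y)\|_2\le C,\qquad
\|Y^\top\mathcal N_\delta(Y)[A]\|+\|\mathcal N_\delta(Y)[A]\,Y^\top\|\le C\delta\|A\|.\tag{3.2}$$
*The iterates satisfy*
$$\Big\|Y_{k+M}-Y_k-h\sum_{i=k}^{k+M-1}(I-\mathcal N_\delta(Y_i))f_i\Big\|\le C\Big(\delta+\frac{Mh^2}{\delta}\Big)\tag{3.3}$$
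*and, if $\sigma_r(Y_k)>0$,*
$$\|Y_{k+1}-Y_k-hP(Y_k)f_k\|\le Ch^2/\sigma_r(Y_k).\tag{3.4}$$

*Proof.* Fix a smooth odd function $\psi$ with $\psi(t)=t$ for $|t|\le1/2$ and $\psi(t)=0$ for $|t|\ge1$. Let $\psi_\delta(Y)$ result from replacing each singular value $t$ of $Y$ by $\delta\psi(t/\delta)$. Set $\mathcal N_\delta=D\psi_\delta$.

The matrix $\psi_1(Y)$ is the upper right block of $\psi(\mathcal H)$, where $\mathcal H=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Writing $\psi(\mathcal H)$ as a Fourier integral of the matrices $e^{it\mathcal H}$ shows that it is smooth with bounded derivatives. By scaling,
$$\|\psi_\delta\|\le C\delta,\qquad\|D\psi_\delta\|_2\le C,\qquad\|D^2\psi_\delta\|_2\le C/\delta.$$
In an eigenbasis of $\mathcal H$, the derivative multiplies entries by the divided differences of $\psi$ at the eigenvalues [3, Chapter V]. Since $a(\psi(a)-\psi(b))/(a-b)$ is bounded, (3.2) follows.

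If $A$ is normal to $Y$, then $\psi_\delta(Y+tA)=\psi_\delta(Y)+tA$ for small $t$. This proves the identity involving $P(Y)$.

For $\delta<2hB$, (3.3) follows from (2.1). Otherwise, all discarded singular values are at most $\delta/2$, so $g=\mathrm{id}-\psi_\delta$ satisfies $g(Y_{k+1})=g(Y^*_{k+1})$. The K- and L-steps ensure that $P(Y_k)(P_{U^*}f_kP_{V^*})=P(Y_k)f_k$. Taylor's theorem therefore gives
$$g(Y_{k+1})=g(Y_k)+h(I-\mathcal N_\delta(Y_k))f_k+O(h^2/\delta).$$
Summation proves (3.3).

For (3.4), we may assume $\sigma_r(Y_k)>4hB$ and take $\delta=\sigma_r(Y_k)/2$. Then $\psi_\delta$ vanishes at $Y_{k+1}$ and near $Y_k$ on $\mathcal M_r$. Hence $I-\mathcal N_\delta(Y_k)=P(Y_k)$, and the last display is (3.4). ∎

**Lemma 3.3.** *Let $\max\{\omega(Y_0),\sqrt h\}\le w\le\max\{1,2B\}$ and $x_k=w(Y_k-Y_0)/h$. Then*
$$\omega(Y_k)\le Cw(1+\|x_k\|),$$
$$|\mathcal L(Y_k)-\mathcal L(Y_0)|+\sum_l|\langle F^l(Y_0),Y^l_k-Y^l_0\rangle|\le Ch(1+\|x_k\|^2).$$
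*For every $T\ge1$, one has $\mathbb E\max_{k\le\lceil T/w^2\rceil}\|x_k\|^4\le C_T$.*

*Proof.* Fix a layer, and let $G$, $\gamma$, $\sigma$, $\kappa$ be the values of $F^l$, $\gamma_l$, $\sigma_{r_l}$, $\kappa_l$ at $Y_0$. Let $\Delta$ be its increment and $\chi=\min\{1,2\|\Delta\|/\sigma\}$, with $\chi=1$ if $\sigma=0$. For $\gamma>0$,
$$\gamma\chi\le\gamma\,\frac{2\|\Delta\|+h/\gamma}{\sigma+h/\gamma}\le2\kappa\|\Delta\|+\sqrt{h\kappa}\le w(1+2\|x_k\|).$$
Also $L\|Y_k-Y_0\|\le Lw\|x_k\|$.

If $\chi<1$, the sines of the angles between the old and new ranges, and between the old and new co-ranges, are at most $\|\Delta\|/\sigma$. In all cases, therefore, $\|P(Y_k)G\|\le\|P(Y_0)G\|+\gamma\chi$.

The function $\sqrt{h\kappa}=\gamma(1+\gamma\sigma/h)^{-1/2}$ is at most $\gamma$ and is $1$-Lipschitz in $\gamma$. Distinguishing $\chi<1$ from $\chi=1$, we bound its value at $Y_k$ by $\sqrt{2h\kappa}+\gamma\chi+L\|Y_k-Y_0\|$. This proves the first inequality.

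By (3.1), $|\langle G,\Delta\rangle|\le(w+\gamma\chi)\|\Delta\|$. Together with the Lipschitz continuity of $F$, this proves the second.

Finally, apply (3.3) with $\delta=h/w$. For $k\le\lceil T/w^2\rceil$, it writes $x_k$ as the sum of an error of size $CT$, a martingale with increments bounded by $Cw$, and a drift. The $i$-th term of the drift is bounded by
$$Cw\|P(Y_i)F(Y_i)\|\le Cw^2(1+\|x_i\|).$$
The inequalities of Burkholder and Gronwall give the moment bound. ∎

## 4. The Projected Flow of a Linear Loss

Near a rank-deficient point, the small singular values see an almost constant gradient. We study the resulting flow in $\mathbb R^{m'\times n'}$. Let $\Pi(X)$ be the orthogonal projection onto the tangent space of $\mathcal M_{\operatorname{rank}X}$ at $X$.

An *$A$-path* is a Lipschitz curve $X(t)$ such that $\dot X-A$ is normal to $X$ for almost every $t$. Paths may change rank and need not be unique. They can be concatenated, and they can be rescaled to $cX(t/c)$ for $c>0$.

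**Lemma 4.1.** *Every $A$-path satisfies, almost everywhere,*
$$\dot X=\Pi(X)A,\qquad\frac d{dt}\langle A,X\rangle=\|\Pi(X)A\|^2,\qquad\frac d{dt}\|X\|^2=2\langle A,X\rangle.\tag{4.1}$$
*Uniform limits of $A$-paths are $A$-paths. Given $A$ and $b,\eta>0$, there is $\eta'>0$ with the following property. If measurable functions $X,N$ on $[0,1]$ satisfy $\|X(0)\|\le b$, $\|N(t)\|\le b$, and*
$$\Big\|X(t)-X(0)-\int_0^t(A-N)\Big\|+\|X(t)^\top N(t)\|+\|N(t)X(t)^\top\|\le\eta'$$
*for all $t$, then $X$ is uniformly within $\eta$ of an $A$-path.*

*Proof.* Each level set of $t\mapsto\operatorname{rank}X(t)$ has only countably many isolated points. At any other point of differentiability, $\dot X$ is tangent to $\mathcal M_{\operatorname{rank}X}$. This gives (4.1).

For the other claims, take a sequence of pairs $(X,N)$ with $\eta'\to0$. Along a subsequence, $N$ converges weakly in $L^2$ and $X$ converges uniformly. The three relations pass to the limit, which is therefore an $A$-path. ∎

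**Lemma 4.2.** *Let $H\ne0$ have smallest positive singular value $\alpha$. For each $c>0$, there is $t_c$ such that every $H$-path with $\|X(0)\|\le2/c$ and $\langle H,X(0)\rangle\ge c/2$ satisfies*
$$\langle H,X(t)\rangle\ge\alpha^2t/5\qquad\text{for }t\ge t_c.$$

*Proof.* By (4.1), the path avoids zero, and $a=\langle H,X\rangle/\|X\|$ satisfies
$$\dot a=\frac{\|\Pi(X)H\|^2-a^2}{\|X\|}\ge0.$$
The numerator is invariant under scaling of $X$. It is also lower semicontinuous, since every tangent vector has the form $M_1X+XM_2$ and thus extends continuously to nearby matrices.

If the numerator vanishes at a point with $\|X\|=1$ and $a>0$, then $\Pi(X)H=aX$. In that case $a\sigma_1(X)$ is a singular value of $H$, so $a\ge\alpha$. By compactness, the numerator has a positive lower bound when $c^2/4\le a\le\alpha/2$.

Since $\|X(t)\|\le2/c+t\|H\|$, we reach $a\ge\alpha/2$ within a time depending only on $c$ and $H$. From then on, $\frac d{dt}\langle H,X\rangle\ge a^2\ge\alpha^2/4$. ∎

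The following lemma shows that arbitrarily weak control over the drift suffices to find a descent direction. Its proof uses the minimality of $\mathcal M_q$, known from [4], and an avoidance argument in the style of [1]. We verify both directly.

**Lemma 4.3.** *Let $p<\min\{m',n'\}$ and $H\ne0$. Let $\Sigma$ be a linear map with $\langle\Theta,\Sigma\Theta\rangle>0$ whenever $0<\operatorname{rank}\Theta\le2p$. Let $\mathcal C$ be a closed cone of matrices of rank at most $p$ that contains a nonzero point. Suppose that, for every sufficiently small $\Theta$, each point of $\mathcal C$ is the start of an $(H+\Sigma\Theta)$-path on $[0,\infty)$ that stays in $\mathcal C$. Then $\langle H,X\rangle>0$ for some $X\in\mathcal C$.*

*Proof.* Let $q\ge1$ be the largest rank in $\mathcal C$, and let $\Phi^A_t$ be the local flow of $\Pi(X)A$ on $\mathcal M_q$. Rank is lower semicontinuous. Hence a path in $\mathcal C$ that starts in $\mathcal M_q$ coincides with this flow for as long as the flow exists.

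Fix $X\in\mathcal C\cap\mathcal M_q$. For tangent $\Theta$, the map $\Theta\mapsto\Phi_t^{H+\Sigma\Theta}(X)$ has derivative $t\,\Pi(X)\Sigma+O(t^2)$ at zero. Tangent matrices have rank at most $2q$, so this derivative is injective for small $t>0$. Thus
$$O=\{X\in\mathcal C\cap\mathcal M_q:\|X\|\le1\}$$
has nonempty interior in $\mathcal M_q$.

Suppose that $\langle H,\cdot\rangle\le0$ on $\mathcal C$. By (4.1), $O$ is forward invariant under $\Phi=\Phi^H$. In the tangent coordinates (3.1), the quadratic part of $\langle H,\cdot\rangle$ is $\langle H_{22},\Delta_{21}X_{11}^{-1}\Delta_{12}\rangle$. This form has trace zero. The gradient field $\Pi(X)H$ is therefore divergence free, and $\Phi$ preserves the Riemannian volume.

In singular value coordinates, the volume has density proportional to
$$\prod_i\sigma_i^{m'+n'-2q}\prod_{i<j}(\sigma_i^2-\sigma_j^2).$$
Consequently, $O$ has finite volume and $\int_O\sigma_q^{-1}<\infty$. If $t(X)$ is the lifetime of the flow from $X$, invariance gives
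$$\int_O\int_0^{\min\{1,t(X)\}}\frac{dt}{\sigma_q(\Phi_tX)}\,dX\le\int_O\frac{dX}{\sigma_q(X)}<\infty.$$
When $t(X)\le1$, we have $\sigma_q(\Phi_tX)\le\|H\|(t(X)-t)$, and the inner integral diverges. Hence $\Phi_1$ is defined almost everywhere on $O$.

The map $\Phi_1$ is injective and preserves volume, so its image has full measure in $O$. It follows that
$$0=\int_O\langle H,\Phi_1X-X\rangle\,dX=\int_O\int_0^1\|\Pi(\Phi_tX)H\|^2\,dt\,dX.$$
Thus $X^\top H=0$ on an open subset of $\mathcal M_q$. Replacing $X$ by $(I+M)X$ for all small $M$ gives $H=0$, a contradiction. ∎

## 5. DLRT with Minibatch Gradients

A single step can increase the expected loss. We show that about $\omega^{-2}$ steps decrease it.

**Proposition 5.1.** *There is a constant $\kappa_0\ge1$, with the same dependence as $C$, such that the following holds. If $Y_0$ is nondegenerate and $\omega(Y_0)^2\ge\kappa_0h$, then*
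$$\mathbb E\mathcal L(Y_k)\le\mathcal L(Y_0)-h\qquad\text{for some }k\le\lceil\kappa_0/\omega(Y_0)^2\rceil.$$

The proof is by contradiction and occupies Sections 5.1–5.3.

### 5.1. Rescaling

Suppose that for each $j\in\mathbb N$ there is a counterexample with $\kappa_0=j$. The loss, the minibatch distribution, the Borel rule, $h$, and $Y_0$ may all depend on $j$. We suppress this index and pass to subsequences freely. Put
$$\omega=\omega(Y_0),\qquad\tau=\omega^2,\qquad\rho=h/\omega,\qquad G=F(Y_0),\qquad x_k=(Y_k-Y_0)/\rho.$$
We may assume $\omega\to\omega_\infty\ge0$. Note that $\rho/\omega\le1/j$.

A sequence of stopping times $\theta$ is *admissible* if $\tau\theta$ is bounded by a constant independent of $j$. By Lemma 3.3, $\max_{k\le\theta}\|x_k\|$ then has bounded fourth moments.

We write $o(1)$ for terms that tend to zero as $j\to\infty$, uniformly when the increment $x_k$ of the whole network stays in a fixed bounded set. For example,
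$$\|f_k-f(Y_0,\xi_k)\|\le L\rho\|x_k\|=o(\omega).\tag{5.1}$$

Define the gain of a layer by
$$\Gamma_l(T)=\mathbb E\langle G^l/\omega,\,x^l_{\lceil T/\tau\rceil}\rangle.$$
The error in linearizing the loss is at most $L\rho^2\|x_k\|^2/2$, and $\rho^2/h\to0$. Since we have counterexamples,
$$\limsup_j\sum_l\Gamma_l(T)\le1\qquad\text{for every }T\ge1.\tag{5.2}$$

Call a layer *neutral* if $\omega_l/\omega\to0$ and $\Gamma_l(T)\to0$ for every $T$. Call it *escaping* if
$$\lim_{T\to\infty}\liminf_j\Gamma_l(T)=\infty.$$
Both properties pass to subsequences. We will show that, along a subsequence, every layer is neutral or escaping. Since $\sum_l\omega_l^2=\omega^2$, they cannot all be neutral. This contradicts (5.2).

Fix a layer, and let $\gamma$ and $\sigma$ be its gradient norm and its $r$-th singular value at $Y_0$. We may assume that $\gamma\sigma/h$ either tends to infinity or is bounded.

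### 5.2. Layers Away from Rank Collapse

**Lemma 5.2.** *If $\gamma\sigma/h\to\infty$, the layer is neutral or escaping along a subsequence.*

*Proof.* Eventually $\omega^2\ge h\gamma/(2\sigma)$. Hence $\rho/\sigma\to0$ and $\rho\gamma/(\omega\sigma)\le2$. Use blocks in which $Y_0=\operatorname{diag}(S,0)$. Let $b=P(Y_0)G/\omega$, and define a symmetric operator $J$ and a quadratic function $q$ by
$$\tfrac12\langle y,Jy\rangle=\frac\rho\omega\langle G_{22},y_{21}S^{-1}y_{12}\rangle,\qquad q(y)=\langle b,y\rangle+\tfrac12\langle y,Jy\rangle.$$
Changing the sign of $y_{12}$ shows that the spectrum of $J$ is symmetric. Its largest eigenvalue is
$$\lambda=\|J\|_2=\rho\|G_{22}\|_2/(\omega\sigma)\le2,$$
and $\tau\lambda\le h\gamma/\sigma\to0$.

The range and co-range of $Y_k$ are the graphs of $\rho(x_k)_{21}S^{-1}$ and $(\rho S^{-1}(x_k)_{12})^\top$, up to errors of order $\rho^2/\sigma^2$. Expanding their projections and using (3.1), we obtain
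$$P(Y_k)G/\omega=b+Jx_k+o(1),\qquad\langle G/\omega,x_k\rangle=q(x_k)+o(1).$$

Consider the linear recursion
$$y_{k+1}=y_k+\tau(b+Jy_k)+\omega\zeta_k,\qquad y_0=0,\qquad\zeta_k=P(Y_0)(f(Y_0,\xi_k)-G).$$
By (3.4) and (5.1), $x_k$ satisfies the same recursion up to terms of size $o(\tau)$ and martingale differences of size $o(\omega)$. Stop on leaving a large ball and apply the inequalities of Doob and Gronwall. This gives $x_M-y_M\to0$ in probability for $M=\lceil T/\tau\rceil$. The fourth moments of $y_M$ are bounded, so Lemma 3.3 yields
$$\Gamma_l(T)=\mathbb Eq(y_M)+o(1).$$

Let $\lambda\to\lambda_\infty$ and $\|b\|\to b_\infty$. If $\lambda_\infty=0$, then $\mathbb Eq(y_M)=b_\infty^2M\tau+o(1)$. The layer is escaping if $b_\infty>0$. It is neutral if $b_\infty=0$, because
$$\omega_l^2/\omega^2\le\|b\|^2+\|b\|\rho/\sigma+\sqrt n\,\lambda.$$

If $\lambda_\infty>0$, let $e$ be a unit eigenvector for $\lambda$. It is tangent, so (2.2) gives $\operatorname{Var}\langle e,y_k\rangle\ge\mu k\tau$. Once $\tau\lambda\le1$, expansion of $q$ yields
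$$\mathbb Eq(y_{k+1})-\mathbb Eq(y_k)\ge\frac\tau2\,\mathbb E\|b+Jy_k\|^2-B^2\tau\ge\frac{\lambda^2\mu}2k\tau^2-B^2\tau.$$
The sum of the right-hand sides over $k<M$ grows quadratically in $T$. The layer is escaping. ∎

### 5.3. Layers Near Rank Collapse

Now let $\gamma\sigma/h$ be bounded. By (2.3), $G/\omega$ is bounded in this layer, and we may assume $G/\omega\to\bar G$. If $\bar G=0$, the layer is neutral, since $\omega_l^2\le2\gamma^2$.

Assume $\bar G\ne0$. Then $\sigma/\rho$ is bounded. Along a subsequence, exactly $s<r$ singular values of $Y_0/\rho$ tend to infinity and the others are bounded. Let $Z$ be the leading rank-$s$ part of $Y_0/\rho$. After orthogonal changes of coordinates, $Z=\operatorname{diag}(Z_{11},0)$ for every $j$. Define
$$X_k=(Y_k/\rho)_{22},\qquad H=\bar G_{22},\qquad p=r-s.$$
These blocks have size $(m-s)\times(n-s)$, and we identify them with their extensions by zero. We may also assume that the covariance operator of $f(Y_0,\xi)$ in this layer converges to some $\Sigma$. Constants in this subsection may depend on the sequence, but not on $j$.

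We combine fluid limits, as used in queueing theory [7], with a change of measure, as in support theorems [23]. Let $\theta$ be admissible, $R\ge1$, and $\|\Theta\|\le1/(8B^2)$. Define a measure $\mathbb Q$ by giving each $\xi_k$ with $\theta\le k<\theta+\lceil R/\tau\rceil$ the density
$$1+\omega\langle f(Y_0,\xi_k)-G,\Theta\rangle.$$
This density is positive, has mean one, and has second moment at most $1+C\tau$. Therefore every event $\mathcal E$ satisfies
$$\mathbb Q(\mathcal E)^2\le e^{CR}\,\mathbb P(\mathcal E).\tag{5.3}$$
By (5.1), the conditional $\mathbb Q$-mean of $f_k/\omega$ in these steps is $A+o(1)$, where $A=\bar G+\Sigma\Theta$.

**Lemma 5.3.** *Given $\Theta$ and $b,\eta>0$, there is $C_*$, independent of $R$ and $\theta$, with the following property. On $\{\|X_\theta\|\le bR\}$, there is an $A_{22}$-path $X(\cdot)$ such that*
$$\|X_k/R-X(t)\|+\|(x_k-x_\theta)_\parallel/R-tA_\parallel\|\le\eta,\qquad k=\theta+\lceil Rt/\tau\rceil,\quad0\le t\le1,$$
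*outside two exceptional events. The first has $\mathbb Q$-probability at most $C_*/R$ conditionally on the past at time $\theta$. The $\mathbb Q$-probability of the second tends to zero with $j$.*

*Proof.* Apply (3.3) with $\delta=\rho\sqrt R$, and put $N_i=\mathcal N_\delta(Y_i)A$. Then
$$x_k-x_\theta=\tau\sum_{i=\theta}^{k-1}(A-N_i)+\mathfrak m_k+O(\sqrt R)+o(1),$$
where $\mathfrak m_k$ is a $\mathbb Q$-martingale with increments bounded by $C\omega$. By Doob's inequality, $\max_k\|\mathfrak m_k\|\le\eta'R$ except with conditional probability $C/(\eta'^2R)$.

By (3.2), both $(Y_i/\rho)^\top N_i$ and $N_i(Y_i/\rho)^\top$ are $O(\sqrt R)$. The nonzero singular values of $Z$ diverge, whereas $Y_i/\rho-Z$ is bounded when $x_i$ is bounded. Reading these two products blockwise gives
$$(N_i)_\parallel=o(1),\qquad\|X_i^\top(N_i)_{22}\|+\|(N_i)_{22}X_i^\top\|\le C\sqrt R+o(1).$$
By Lemma 3.3 and (5.3), all the $o(1)$ terms tend to zero in $\mathbb Q$-probability, uniformly over the steps considered.

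Divide by $R$ and apply Lemma 4.1, with $\eta'$ small and $R$ large. The remaining bounded range of $R$ is covered by increasing $C_*$. ∎

Call a matrix $X$ *reachable* if, for every $\epsilon>0$, some admissible $\theta$ satisfies
$$\limsup_j\mathbb P(\|X_\theta-X\|<\epsilon)>0.$$
The set $\mathcal R$ of reachable matrices is closed. A finite covering argument shows that, for compact $\mathcal K$ and admissible $\theta$,
$$\limsup_j\mathbb P(X_\theta\in\mathcal K)>0\quad\Longrightarrow\quad\mathcal K\cap\mathcal R\ne\emptyset.\tag{5.4}$$
In particular, $\mathcal R$ is not empty.

Let $E_k$ be the part of $Y_k/\rho$ formed by its last $p$ retained singular triples, and let $U_k^\circ,V_k^\circ$ contain the corresponding vectors. Lemma 3.1 gives $E_k=X_k+o(1)$. Reachable matrices therefore have rank at most $p$.

**Lemma 5.4.** *The set $\mathcal R$ is unbounded.*

*Proof.* Write $D_k=\omega f_k$ for the rescaled gradient step.

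*Case 1: $\omega_\infty=0$.* Put $e_k=\|E_k\|^2$. The singular values of $Y_{k+1}$ dominate those of the compression $U_k^\top Y^*_{k+1}V_k=S_k+hU_k^\top f_kV_k$. Applying Lemma 3.1 to this compression, divided by $\rho$, gives
$$e_{k+1}-e_k\ge d_k:=2\langle E_k,D_k\rangle+\|U_k^{\circ\top}D_kV_k^\circ\|^2-o(\tau).$$
Let $c_1=\|\bar G\|+1$, and let $\mathbb E_k$ denote expectation conditional on the past at time $k$. By (2.2) and (5.1),
$$\mathbb E_kd_k\ge\tau(\mu-2c_1\sqrt{e_k}-o(1)),\qquad\mathbb E_kd_k^2\ge\tau(4\mu e_k-o(1)),\qquad|d_k|^3=o(\tau).$$
Take $\beta=c_1^2/\mu^2$. Then $2\beta\mu e-2c_1\sqrt e\ge-\mu/2$ for all $e\ge0$. For bounded $x_k$ and large $j$, it follows that
$$\mathbb E_k\exp(\beta e_{k+1})\ge\exp(\beta e_k)+\beta\mu\tau/4.$$

Given a large $b$, put $T=16\exp(\beta(b+1)^2)/(\beta\mu)$. Choose $b'$ so that the network increment reaches norm $b'$ by step $\lceil T/\tau\rceil$ with probability at most $1/4$. Let $\theta$ be the first time that this happens, that $\|E_k\|\ge b$, or that $k=\lceil T/\tau\rceil$.

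Since $\|E_\theta\|\le b+1$ for large $j$, optional stopping gives $\tau\mathbb E\theta\le T/4$. With probability at least $1/2$, we therefore stop only because $\|E_\theta\|\ge b$. By (5.4), $\mathcal R$ contains a point of norm at least $b-1$.

*Case 2: $\omega_\infty>0$.* Let $\Delta=x_{k+1}-x_k$ and $D=D_k$. For the moment, take blocks relative to the current leading part $Z'=Y_k/\rho-E_k$. Consider the competing increment
$$D_\parallel+P_{U_k^\circ}DP_{V_k^\circ}+\operatorname{diag}\big(0,\,D_{21}(Z'_{11}+D_{11})^{-1}D_{12}\big).$$
It belongs to $\mathcal G_k$, and its last term is $o(1)$. Adding it to $Y_k/\rho$ gives a matrix with Schur complement $E_k+P_{U_k^\circ}DP_{V_k^\circ}$, and hence with rank at most $r$. The Galerkin property yields
$$\|D_\perp-\Delta_\perp\|^2\le\|D_\perp\|^2-\|U_k^{\circ\top}DV_k^\circ\|^2+o(1).$$
Furthermore, $\langle E_{k+1},D-\Delta\rangle=0$, since $E_{k+1}$ lies in $\mathcal G_k$ and is orthogonal to the discarded triples. Lemma 3.1 gives $E_{k+1}=E_k+\Delta_\perp+o(1)$.

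Along a subsequence, the law of $\omega f(Y_0,\xi)$ converges weakly to a law $\pi$. Define reachability for triples $(X,U^\circ,V^\circ)$ as above. Each neighborhood of a point $A\in\operatorname{supp}\pi$ contains $D_k$ with conditional probability bounded away from zero, for bounded $x_k$ and large $j$. By the analogue of (5.4) and compactness, each reachable triple and each such $A$ have a reachable successor triple whose first component $X'$ satisfies
$$2\langle A,X'-X\rangle\ge\|X'-X\|^2+\|U^{\circ\top}AV^\circ\|^2,\qquad\langle A,X'\rangle=\langle X',X'-X\rangle.\tag{5.5}$$

Suppose that $\mathcal R$ is bounded by $b$. Choose a reachable triple for which $\|X\|$ is minimal. By (2.2), some $A\in\operatorname{supp}\pi$ has $U^{\circ\top}AV^\circ\ne0$. Then (5.5) gives $X'\ne X$, and minimality gives
$$2\langle A,X'\rangle=\|X'\|^2-\|X\|^2+\|X'-X\|^2>0.$$

Continue to take successors for this same $A$. Every reachable triple has $X=P_{U^\circ}XP_{V^\circ}$, so $|\langle A,X\rangle|\le b\|U^{\circ\top}AV^\circ\|$. By (5.5), the successive values $a_i$ of $\langle A,\cdot\rangle$ satisfy $a_1>0$ and
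$$a_{i+1}\ge a_i+a_i^2/(2b^2).$$
They diverge, which contradicts boundedness. ∎

**Lemma 5.5.** *If $\gamma\sigma/h$ is bounded and $\bar G\ne0$, the layer is escaping along a subsequence.*

*Proof.* Put $\Xi_T=\langle\bar G,x_{\lceil T/\tau\rceil}\rangle/T$, so that $\Gamma_l(T)=T\,\mathbb E\Xi_T+o(1)$. Equation (3.3) with $\delta=\rho$ and (5.1) show that $\limsup_j\mathbb E\Xi_T^2$ is bounded uniformly in $T\ge1$.

Apply Lemma 5.3 with $\theta=0$, $\Theta=0$, and $R=T$. Since $\langle H,\cdot\rangle$ does not decrease along $H$-paths, we have $\Xi_T\ge\|\bar G_\parallel\|^2-C\eta$ except with probability $C_*/T+o(1)$. By the Cauchy–Schwarz inequality, the negative part satisfies
$$\lim_{T\to\infty}\limsup_j\mathbb E\big(\Xi_T-\|\bar G_\parallel\|^2\big)^-=0.\tag{5.6}$$
This proves the lemma if $\bar G_\parallel\ne0$. We may therefore assume $\bar G=H\ne0$.

*Step 1: a descent direction is reachable.* Let $\mathcal C$ consist of all limits of $X^{(i)}/R_i$ with $X^{(i)}\in\mathcal R$ and $R_i\to\infty$. It is a closed cone of matrices of rank at most $p$. By Lemma 5.4, it contains a nonzero point.

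Fix $X\in\mathcal C$, a small $\Theta$ supported in the lower right block, and $\eta>0$. There are arbitrarily large $R$ and admissible $\theta$ for which the event $\|X_\theta/R-X\|<\eta$ has positive upper limiting probability. This event has the same probability under $\mathbb Q$.

Take $R>2C_*$. By Lemma 5.3, with positive upper limiting $\mathbb Q$-probability, $X_{\theta+\lceil R/\tau\rceil}/R$ is within $\eta$ of the endpoint of an $A_{22}$-path that starts within $2\eta$ of $X$. The set of such points is compact. By (5.3) and (5.4), it meets $\mathcal R/R$.

Letting $\eta\to0$ and $R\to\infty$ gives an $A_{22}$-path from $X$ whose value at time one lies in $\mathcal C$. By scaling, the same holds for any positive time. Concatenating over finer and finer partitions and taking a limit gives a path that stays in $\mathcal C$. Lemma 4.3 now yields a point $X^+\in\mathcal C$ with $\langle H,X^+\rangle>0$.

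*Step 2: descent continues with positive probability.* Let $\alpha$ be as in Lemma 4.2. Choose $0<c<\min\{1,\alpha^2/10,1/(2\|H\|)\}$ so small that $X^+$ is an interior point of
$$\mathcal K=\{X:\|X\|\le1/c,\ \langle H,X\rangle\ge c\}.$$
Fix $\Lambda\ge\max\{8,t_c\}$, and choose $\eta$ with $\Lambda\eta(1+\|H\|)\le c/4$. Put $R_i=\Lambda^iR_0$.

Suppose that $X_\theta\in R_i\mathcal K$, and apply Lemma 5.3 with $\Theta=0$ and $R=R_{i+1}$. Lemma 4.2 applies to the rescaled path $\Lambda X(t/\Lambda)$. Together with (4.1), it gives
$$\langle H,X(1)\rangle\ge2c,\qquad\|X(1)\|\le3/(4c).$$
Outside the exceptional events, the iterates thus arrive in $R_{i+1}\mathcal K$ after $\lceil R_{i+1}/\tau\rceil$ steps. They satisfy $\langle H,X_k\rangle\ge cR_i/2$ on the way.

Choose $R_0$ so large that $\sum_{i\ge1}C_*/R_i\le1/2$, and such that the interior of $R_0\mathcal K$ meets $\mathcal R$. Along a subsequence, this set is reached at an admissible time with probability at least some $p_0>0$.

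For fixed $T$, only boundedly many of the above stages are needed to pass step $\lceil T/\tau\rceil$. Their lengths grow geometrically. Hence there is $c'>0$ such that, for all large $T$,
$$\liminf_j\mathbb P(\Xi_T\ge c')\ge p_0/2.$$
With (5.6), we conclude that $\liminf_j\Gamma_l(T)\ge c'p_0T/4$ for all large $T$. ∎

Every layer is now neutral or escaping. This completes the proof of Proposition 5.1.

### 5.4. Descent and Convergence

We can now prove the main theorem.

**Theorem 5.6.** *Let Algorithm 2.1 start from any state with any $h>0$. Let $\theta\le K$ be a stopping time such that $Y_k$ is nondegenerate for all $k<\theta$. Then*
$$\mathbb E\mathcal L(Y_\theta)\le\mathcal L(Y_0)-\frac hC\,\mathbb E\sum_{k<\theta}\Big(\|P(Y_k)F(Y_k)\|^2+h\sum_l\kappa_l(Y_k)\Big)+Ch(1+Kh).\tag{5.7}$$
*The constant depends only on the layer sizes, the rank budgets, $B$, $L$, and $\mu$.*

*Proof.* For $h>1/\kappa_0$, the claim follows from (2.1) and $\omega^2\le2B^2$. Let $h\le1/\kappa_0$. Divide the iteration into consecutive blocks, starting a new block whenever the previous one ends before $\theta$.

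If $\omega^2\ge\kappa_0h$ at the start of a block, its length is the smallest one supplied by Proposition 5.1, and we set $w=\omega$. Otherwise, set $w^2=\kappa_0h$ and use the length $\lceil1/w^2\rceil$. Let $N_1$ and $N_2$ count the two types of blocks, and let $\theta'$ be the end of the last block. Then $N_2\le1+\kappa_0Kh$.

Apply Proposition 5.1 and Lemma 3.3 conditionally at the start of each block. Summation gives
$$\mathbb E\mathcal L(Y_{\theta'})\le\mathcal L(Y_0)-h\,\mathbb EN_1+Ch\,\mathbb EN_2,\qquad\mathbb E\sum_{k<\theta'}\omega(Y_k)^2\le C\,\mathbb E(N_1+N_2).$$
By Lemma 3.3, the oscillation of the loss in a block has conditional second moment at most $Ch^2$. Bound the squared oscillation in the last block by the sum over all blocks. This yields
$$\mathbb E|\mathcal L(Y_\theta)-\mathcal L(Y_{\theta'})|\le Ch\sqrt{\mathbb E(N_1+N_2)}\le\frac h2\,\mathbb E(N_1+N_2)+Ch.$$
Combining the three inequalities proves (5.7). ∎

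For the rest of this section, assume that all iterates are nondegenerate.

**Corollary 5.7.** *Let $h=K^{-1/2}$, let $\bar Y$ be drawn uniformly from $Y_0,\dots,Y_{K-1}$, and put $C_1=C(1+\mathcal L(Y_0))$. Then*
$$\mathbb E\|P(\bar Y)F(\bar Y)\|^2\le\frac{C_1}{\sqrt K},\qquad\mathbb E\sum_l\kappa_l(\bar Y)\le C_1.$$
*For every $M>0$, with probability at least $1-C_1/M$, all layers satisfy*
$$\|F^l(\bar Y)\|\le M\sigma_{r_l}(\bar Y^l)+\sqrt M\,K^{-1/4}.\tag{5.8}$$
*Every weak limit of the laws of $\bar Y$ as $K\to\infty$ is concentrated on Bouligand stationary points.*

*Proof.* The expectations follow from (5.7) and $\mathcal L\ge0$. The inequality $\kappa_l\le M$ implies (5.8), so Markov's inequality gives the second claim.

In each layer, $\|Y^\top F\|+\|FY^\top\|\le2\|Y\|\,\|P(Y)F\|$. Under a limit law, $F^l$ is therefore almost surely normal to $Y^l$. Passing to the limit in (5.8) and then letting $M\to\infty$ shows that, almost surely, $\sigma_{r_l}(Y^l)=0$ implies $F^l=0$. ∎

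The rate $K^{-1/2}$ is that of unconstrained stochastic gradient descent [11]. The bound on $\kappa_l$ explains why the curvature does not change it. The iterates may visit regions of large curvature, but the regularized product of curvature and gradient is bounded on average.

**Corollary 5.8.** *Let the learning rates $h_k$ be constant on finite stages and be halved from one stage to the next.*

1. *If $\sum h_k=\infty$ and $\sum h_k^2<\infty$, then $\sum h_k\mathbb E\|P(Y_k)F(Y_k)\|^2<\infty$. In particular, $\liminf_k\mathbb E\|P(Y_k)F(Y_k)\|^2=0$.*
2. *If $\sum h_k^2=\infty$, the probability of convergence to a point that is not Bouligand stationary is zero.*

*Proof.* Form $\omega(Y_k)$ with the current learning rate. Summing (5.7) over the stages gives
$$\sum_{k<K}h_k\,\mathbb E\,\omega(Y_k)^2\le C\Big(\mathcal L(Y_0)+h_0+\sum_{k<K}h_k^2\Big).$$
This proves the first claim. By Fatou's lemma, the averages of $\omega(Y_k)^2/h_k$ with weights $h_k^2$ have a finite lower limit almost surely. Convergence to a point that is not Bouligand stationary would force $\omega(Y_k)^2/h_k\to\infty$. If the weights are not summable, the averages would then diverge. ∎

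The first statement is the conclusion of [13, Theorem 5.9 and Corollary 5.10], now for all layers and with moving bases.

*Remark 5.9.* Suppose that truncation uses a tolerance $\vartheta\ge hB$, as in [13, Algorithm 3.1], and keeps at least one column. By (2.1), no rank increases, so there are at most $\sum_lr_l$ rank changes. Between them, the method is Algorithm 2.1, and each change adds at most $B\vartheta$ to the loss. Applying Theorem 5.6 between these stopping times gives (5.7) for the current ranks, with a single additional term $C\vartheta$.

## 6. An Exponential Lower Bound

For exact gradients, apply the Galerkin property with the competitors $Y_k+hP_{U_k}F$ and $Y_k+hFP_{V_k}$. For $h\le1/L$, this gives
$$\mathcal L(Y_{k+1})\le\mathcal L(Y_k)-\tfrac h4\|P(Y_k)F(Y_k)\|^2.$$
One might therefore expect a polynomial constant in Theorem 5.6. We show that this is impossible, even if the terms $\kappa_l$ are omitted.

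Failures of SVD-based selection under noise are known for incremental PCA [2] and for gradient subspace methods [12]. The example below satisfies (2.2) and works for every choice of initial bases.

**Theorem 6.1.** *There is an absolute constant $c>0$ such that, for all large $n$, there is a convex problem with one $n\times n$ layer and the following properties. It has $r=1$, $B=L=1$, and $\mathcal L(0)=3/2$. All states with $\|Y\|\le1$ are nondegenerate with $\mu=n^{-8}/2$. For every $h\le1/2$ and $Y_0=0$ with any bases,*
$$\|Y_k\|\le2h\quad\text{and}\quad\|P(Y_k)F(Y_k)\|\ge\tfrac12n^{-4}\qquad\text{for all }k\le\exp(cn^{1/8})$$
*with probability at least $1-\exp(-cn^{1/8})$.*

*Proof.* All constants in this proof are absolute. Put $\nu=n^{1/8}$ and $\epsilon=\nu^{-3}$. Let $p,q$ be independent and uniform on the unit sphere. Define
$$A=\begin{cases}-pp^\top&\text{with probability }\nu n^{-4}\quad\text{(a large sample)},\\ n^{-3}p(p+q)^\top&\text{otherwise}\quad\text{(a small sample)}.\end{cases}$$
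Let $\varphi(t)$ equal $3/2-t$ for $t\le1$, $(2-t)^2/2$ for $1\le t\le2$, and zero for $t\ge2$. The sample loss is $\varphi(\langle A,Y\rangle)$.

For $\|Y\|\le1$, we have $f=A$ and
$$F=(1-\nu n^{-4}-\nu/n)\,n^{-4}I.$$
Since $\|P(Y)I\|\ge1$, the gradient bound holds throughout this ball. The variance due to $q$ alone gives (2.2).

The matrix $A$ has rank one, and almost surely $AV_k\ne0$ and $A^\top U_k\ne0$. Hence $A\in\mathcal G_k$. As long as $\|Y_k\|\le1$, the matrix $X_{k+1}=Y_{k+1}/h$ is thus a best rank-one approximation of $X_k+A_k$. It suffices to show that this recursion keeps $\|X_k\|\le2$.

Write $X=\sigma uv^\top$ and $g=u^\top v$. With the nuclear norm $\|\cdot\|_*$, define
$$\Psi(X)=\|X\|_*+\operatorname{tr}X=\sigma(1+g).$$

*Large samples.* The function $\Psi$ is subadditive and vanishes at $-pp^\top$. Each singular triple contributes a nonnegative amount to it. A large sample followed by truncation therefore does not increase $\Psi$.

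Suppose that $\sigma\le2$ and $|p^\top u|,|p^\top v|\le\epsilon$. With $Q=I-pp^\top$, the matrix $X+A$ is within $4\epsilon$ of $QXQ-pp^\top$. The new singular value satisfies
$$1-4\epsilon\le\sigma'\le\max\{1,\sigma\}+4\epsilon.\tag{6.1}$$
If also $\sigma\le1-1/(4\nu)$, the leading singular value of $QXQ-pp^\top$ has a gap of at least $1/(4\nu)$. By Wedin's theorem [25], the leading singular vectors move by $O(\epsilon\nu)$. Thus $X'=-pp^\top+O(\epsilon\nu)$ and $\Psi(X')\le1/100$. We call such a step a *reset*.

*Small samples.* For $\sigma\ge1/10$, first-order perturbation of the leading triple gives $X'=X+P(X)A+O(n^{-6})$. The error has bounded rank. Up to $O(n^{-6})$, the conditional mean changes of $\sigma$ and $\Psi$ are therefore
$$n^{-4}g\qquad\text{and}\qquad n^{-4}(g+2-g^2)\le3n^{-4}.\tag{6.2}$$
The changes themselves are $O(n^{-3})$.

*A good event.* For sufficiently small $c$, the following statements hold during the first $\exp(c\nu)+n^4$ steps with probability at least $1-\exp(-c\nu)$.

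1. At every large sample, $|p^\top u|$ and $|p^\top v|$ are at most $\epsilon$.
2. In every interval of at most $n^4$ steps, consider the small samples that start with $\sigma\ge1/10$. Their total effects on $\sigma$ and $\Psi$ differ from the sums of the means in (6.2) by at most $\epsilon$.
3. Every interval of $\lfloor n^4/100\rfloor$ steps contains at most $\nu$ large samples. It also contains a run of at least $n^4/(2\nu)$ small samples followed immediately by a large one.

The first statement fails at a given step with probability at most $4\exp(-n\epsilon^2/2)$, by concentration on the sphere. The second fails in a given interval with probability at most $4\exp(-c'n^2\epsilon^2)$, by Azuma's inequality conditional on the sample types.

The count in the third statement is controlled by a binomial tail bound. For the run, divide the interval into pieces of length $2\lceil n^4/(2\nu)\rceil$. Independently and with probability bounded below, a piece has no large sample in its first half and at least one in its second half. The third statement therefore fails in a given interval with probability $O(e^{-c'\nu})$. A union bound proves the claim.

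*Confinement.* Work on the good event. Before the first large sample, statements 2 and 3 give
$$\sigma\le1/10+2n^{-3}+1/100+\epsilon<1/2.$$
The first large sample is therefore a reset.

Consider the $\lfloor n^4/100\rfloor$ steps after any reset. By induction over these steps,
$$\sigma\ge1/2,\qquad\Psi\le1/20,\qquad g\le-9/10,\qquad\sigma\le1+5\epsilon(\nu+1)<2.$$
The first bound follows from (6.1), since a run of small samples lowers $\sigma$ by at most $1/100+\epsilon$. The second holds because small samples add at most $3/100+\epsilon$ to $\Psi$. These two bounds imply the third. Each run then raises $\sigma$ by at most $\epsilon$, and (6.1) gives the fourth.

The long run in statement 3 lowers $\sigma$ by at least $9/(20\nu)-\epsilon$. Since $\epsilon\nu=o(1/\nu)$, it ends with $\sigma\le1-1/(4\nu)$. The following large sample is another reset. Repeating the argument proves $\|X_k\|\le2$ over the whole horizon. ∎

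Now apply (5.7) with $K=\lfloor\exp(cn^{1/8})\rfloor$ and $h=K^{-1/2}$, stopping at $K$ or on leaving the unit ball. We obtain
$$\frac{\sqrt K}{8Cn^8}\le\frac32+2C.$$
Thus $C\ge\exp(c'n^{1/8})$, although $B=L=1$ and $1/\mu$ is polynomial in $n$.

## 7. Conclusion and Further Research

With nondegenerate minibatch noise, the augmented BUG method is robust to small singular values and approaches Bouligand stationarity for the whole network. This requires no freezing of the bases, no growing batches, and no mechanism for rank reduction. However, the dimension-free descent of the deterministic method is lost. Rare large samples can repeatedly erase the progress made by the others, and a smaller learning rate does not prevent this.

Our upper bound comes from compactness and gives no explicit constant. It would be useful to know which minibatch distributions admit a polynomial one. The proof also uses independent sampling and bounded Lipschitz gradients, so momentum, random reshuffling, and nonsmooth activations are not covered.
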